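# On The Tightest Convex Evidence Lower Bounds With Uniformly Bounded Gradient Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilevel Monte Carlo (MLMC) gives unbiased log-likelihood gradients for latent variable models, with finite variance under moment conditions on the importance weights. Two safeguards against heavier tails, IWAE and the thermodynamic variational objective, are biased for every imperfect encoder. We determine how far such safeguards can be improved among evidence lower bounds that depend only on the law of the weights and are convex in the log-weights. We measure a gradient estimator by its worst-case expected sample count times its worst-case second moment, for bounded scores. For each tail envelope $\tau$ with $\int\sqrt\tau<\infty$, we construct a bound that equals the log-likelihood whenever the normalized weights obey $\tau$. It has an unbiased subgradient estimator whose product is $O((\int\sqrt\tau)^2)$, however heavy the weights are. A lower bound for all sequential estimators shows that this order is optimal. Moreover, every bound in the class is dominated, on bounded log-weights, by one of ours with a comparable product. For $K\ge2$ and $0<\epsilon\le1$, exactness on the Rényi ball of order $2+\epsilon$ and radius $\log K$ costs $\Theta(K/\epsilon^2)$ in this class. For $\epsilon=0$, no finite cost suffices.

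## 1 INTRODUCTION

A Latent Variable Model (LVM) is usually trained by maximizing $\log p_\theta(x)$ with the help of an encoder $q_\phi(z|x)$. The standard objectives are lower bounds built from the weights $w(z)=p_\theta(x,z)/q_\phi(z|x)$, such as the Evidence Lower Bound (ELBO) and the Importance Weighted Autoencoder (IWAE) bound (Burda et al., 2016). Shi and Cornish (2021) use MLMC to remove the bias of these objectives. For bounded scores, their gradient estimator has finite variance and finite expected cost when $w$ has $2+\epsilon$ moments.

This condition is hard to enforce, because $\theta$, $\phi$ and $x$ change throughout training. Shi and Cornish therefore propose two safeguards. One truncates the multilevel sum, which returns to IWAE. The other debiases the Thermodynamic Variational Objective (TVO) of Masrani et al. (2019). Both target a strict lower bound unless the encoder is perfect, so they give up exactness even on models that need no protection.

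In this work, we ask how tight a bound can be if its gradient must be estimable with bounded variance and cost on *every* model. We answer this up to universal constants, for bounded scores and for bounds that are convex functions of $\log w$ and depend only on its law.

In Section 3, we construct a bound that is exact whenever the tail of the normalized weight lies below a chosen envelope $\tau$. In Section 4, we estimate its subgradient without bias, at a work-variance product of order $(\int\sqrt\tau)^2$. Section 5 proves the matching lower bound and shows that, on bounded log-weights, no convex bound improves on this family beyond a constant factor in that product. In Section 6, we show that one member of the family has the same order of work-variance as IWAE with $K$ samples, is at least as tight on every model, and is exact when the order-3 Rényi divergence from posterior to encoder is at most $\log K$. Proofs are in the Appendix.

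## 2 BACKGROUND AND RELATED WORK

### 2.1 Setup and Problem Statement

Fix $x$, write $q=q_\phi(\cdot|x)$, and let $q[\cdot]$ denote expectation under $q$. By appending a uniform variable to $z$, we may take the latent space to be standard and atomless. We assume only that $w>0$ and $Z=q[w]<\infty$. Let

$$f=\log w,\qquad \ell(f)=\log q[e^f],\qquad \mathrm{ELBO}(v)=q[v(f-\log v)],$$

where $v$ is any probability density with respect to $q$. The posterior $\pi$ has density $w/Z$. The score $\psi$ is a coordinate of $\nabla_\theta\log p_\theta(x,z)$, and hence a direction in which $f$ moves. We write $c,C$ for positive universal constants.

An *objective* is a functional $L(f)$ that depends only on the law of $f$ under $q$, together with functions $v_f\in L^1(q)$ such that, for bounded $f$ and $\psi$,

$$L(f+\psi)-L(f)=\int_0^1 q[v_{f+\beta\psi}\,\psi]\,d\beta. \tag{1}$$

Thus $q[v_f\psi]$ is the gradient used in training. For $L=\ell$ we have $v_f=w/Z$, which is Fisher's identity.

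An objective is a *convex bound* if, for bounded $f$ and $\psi$,

$$L(f)\le\ell(f),\qquad L(f+\psi)\ge L(f)+q[v_f\psi]. \tag{2}$$

The second inequality implies (1). Examples are the ELBO, IWAE and VR-IWAE (Daudel et al., 2023). Convexity is in $f$, and nothing is assumed about convexity in $\theta$.

An *estimator* for $L$ observes $(f(z_i),\psi(z_i))$ for i.i.d. $z_i\sim q$. It may use private randomness, stops at any stopping time $N\ge1$, and returns $T$ with $\mathbb E T=q[v_f\psi]$. The *work-variance* of $L$ is

$$\mathcal W(L)=\inf\ \Big(\sup_{f,\psi}\mathbb EN\Big)\Big(\sup_{f,\psi}\mathbb ET^2\Big). \tag{3}$$

The suprema are over all bounded $f$ and all $|\psi|\le1$. The infimum is over estimators for which both are finite, with $\inf\emptyset=\infty$. We use the second moment, as in standard analyses of stochastic subgradient methods. For convex bounds it exceeds the variance by at most 1.

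### 2.2 Unbiased Estimators of Smooth Functions of a Mean

We need a version of the single sample estimator (Rhee and Glynn, 2015; Blanchet et al., 2019) that uses only two moments. We combine it with two classical devices: a first-order correction and the median of means (Nemirovsky and Yudin, 1983).

Given i.i.d. copies of a variable $X$, let $\mu_k$ be the median of nine independent averages of $2^k$ copies, and let $\bar X_k$ be a further independent average of $2^k$ copies. For a function $F$, put $Y(a,y)=F(a)+F'(a)(y-a)$ and

$$\hat F=Y(\mu_0,\bar X_0)+\frac{\Delta_\kappa}{p(\kappa)},\qquad \Delta_k=Y(\mu_{k+1},\bar X_k)-Y(\mu_k,\bar X_k), \tag{4}$$

where $\kappa$ is drawn independently from $p(k)=2\cdot3^{-k-1}$, $k\ge0$.

**Lemma 1.** *Let $\mathbb EX=\mu$ and $\operatorname{Var}X\le1$. Suppose that $|F|$, $|F'|$ and the Lipschitz constant of $F'$ are at most $c_0$ on $\mathbb R$. Then $\hat F$ uses at most $C$ copies of $X$ in expectation, $\mathbb E\hat F=F(\mu)$, and $\mathbb E\hat F^2\le Cc_0^2$. If also $F=0$ on $[1,\infty)$ and $\mu\ge0$, then $\mathbb E\hat F^2\le Cc_0^2(1+\mu)^{-4}$.*

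### 2.3 Related Work

Unbiased estimators of $\ell$, its gradient or related quantities are given by Ishikawa and Goda (2020), Shi and Cornish (2021), Chopin et al. (2024) and Deligiannidis et al. (2026). Their variance guarantees require conditions on the weights. Block and Shetty (2026) characterize the sample size needed to approximate $Z$ through the tail of the weights. Our question differs from these because the objective itself is being chosen.

Our construction borrows from truncated importance sampling (Ionides, 2008) and from the rank-dependent weight modification of Vehtari et al. (2024). Variational rejection sampling (Grover et al., 2018; Jankowiak and Phan, 2023) evaluates the ELBO at a softly truncated posterior, at a sampling cost equal to the inverse acceptance rate.

The closest analysis we know is in robust optimization. The KL-regularized CVaR of Levy et al. (2020), with unit penalty, is the ELBO maximized over $v\le K$. Their MLMC estimator is unbiased for a finite-sample surrogate, and they observe that it fails for a $\chi^2$ constraint. Mehta et al. (2023) study penalized rank-dependent objectives on finite datasets. The quantity $\int\sqrt\tau$ is a Lorentz $L^{2,1}$ norm, familiar from multiplier central limit theorems (Ledoux and Talagrand, 1986).

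## 3 TAIL-CAPPED EVIDENCE LOWER BOUND

### 3.1 Definition

An *envelope* is a nonincreasing $\tau:(0,\infty)\to[0,1]$ with $\tau(s)=1$ for $s<1$ and $\tau(s)\le1/s$ for all $s$. Define

$$\Lambda(\tau)=\int_0^\infty\!\sqrt{\tau(s)}\,ds,\qquad \mathcal R_\tau=\{v: q(v>s)\le\tau(s)\ \ \forall s\},\qquad \ell_\tau(f)=\sup_{v\in\mathcal R_\tau}\mathrm{ELBO}(v),$$

where $v$ ranges over probability densities. For $K\ge1$ and $p>2$, our main example is

$$\tau_{K,p}(s)=\min\{1,\ s^{-1},\ K^{p-1}s^{-p}\},\qquad \Lambda(\tau_{K,p})\le2\sqrt K\,\frac{p-1}{p-2}. \tag{5}$$

By Markov's inequality, $w/Z\in\mathcal R_{\tau_{K,p}}$ whenever $q[(w/Z)^p]\le K^{p-1}$. In terms of the Rényi divergence, this condition is $D_p(\pi\|q)\le\log K$.

The hard constraints in $\ell_\tau$ make its gradient difficult to debias, so we build a smoother bound above it. Let $\sigma(y)=3y^2-2y^3$ on $[0,1]$, extended by 0 on the left and 1 on the right. Put

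$$g=2(1-\sigma),\qquad \Gamma(a)=\int_a^\infty g(y)\,dy,\qquad \chi(y)=\sigma(8y-1).$$

Let $n(s)=1$ for $s\le2$ and $n(s)=\lfloor1/\tau(s)\rfloor$ for $s>2$. For $u\in(0,1)$, define

$$\xi_s(u)=\begin{cases}1,&n(s)=1,\\ \chi\big((1-u)^{n(s)}\big),&2\le n(s)<\infty,\\ 0,&n(s)=\infty.\end{cases}$$

This is nonincreasing in $u$. It equals 1 for $u\le\tau(s)$, because $(1-1/n)^n\ge1/4$ for $n\ge2$.

Attach an independent uniform $\eta$ to each $z$, and define its *rank*

$$U=U_f=q(f>f(z))+\eta\,q(f=f(z)).$$

The rank is uniform on $(0,1)$, and large weights have small ranks. Two ranks can be compared without knowing the law of $f$, by comparing weights and breaking ties with $\eta$. Finally, let

$$\mathrm{cap}(y,u)=\int_0^y\xi_s(u)\,ds,\qquad m(t)=\mathbb E\,\mathrm{cap}(tw,U),$$

$$L_\tau(f)=\int_0^\infty\big[\Gamma(t)-\Gamma(m(t))\big]\frac{dt}t. \tag{6}$$

### 3.2 Theoretical Guarantees

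**Theorem 2.** *Let $\Lambda(\tau)<\infty$. For every $f$ with $q[e^f]<\infty$, the following hold.*

*(a) $L_\tau(f)$ is finite and $\ell_\tau(f)\le L_\tau(f)\le\ell(f)$.*

*(b) The function*

$$v_f(z)=\mathbb E_\eta\int_0^\infty\xi_s(U)\,g\big(m(s/w(z))\big)\,ds \tag{7}$$

*is a probability density. If $q[e^{f'}]<\infty$ and $q[v_f|f'-f|]<\infty$, then $L_\tau(f')\ge L_\tau(f)+q[v_f(f'-f)]$. In particular, $L_\tau$ is a convex bound.*

*(c) If $w/Z\in\mathcal R_\tau$, then $L_\tau(f)=\ell(f)$ and $v_f=w/Z$.*

Intuitively, replacing $m(t)$ by $tZ$ turns (6) into Frullani's integral for $\log Z$. Capping can only decrease $m$, so $L_\tau$ is a lower bound. When the envelope is respected, the cap is inactive for $t\le1/Z$, and larger $t$ play no role.

## 4 UNBIASED MLMC GRADIENT ESTIMATOR

### 4.1 Definition

Formula (7) has two unknown nonlinear factors, $\xi_s(U)$ and $g(m(t))$. We apply Lemma 1 to each. Put

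$$\Lambda_1=\int_0^\infty n(s)^{-1/2}ds\le4\Lambda(\tau),\qquad \Lambda_3=\int_0^\infty n(s)^{-3/2}ds\ge2.$$

Let $F_1=1$. For $n\ge2$, let $F_n(y)=\chi(y)y^{1/n-1}$, with $F_n(y)=0$ for $y\le1/8$. These functions satisfy Lemma 1 with a common $c_0$. Let $C_1\ge1$ be the resulting bound on $\mathbb E\hat F_n^2$, and set $B=\lceil C_1\Lambda_1\Lambda_3\rceil$.

**Algorithm 1** Unbiased estimator of $q[v_f\psi]$ for $L_\tau$.

> **Subroutine DRAW.**
> 1. Sample $s$ with density $n(s)^{-3/2}/\Lambda_3$ and set $n=n(s)$.
> 2. Sample $n$ points from $q$ and keep the point $z_*$ of smallest rank.
> 3. Compute $\hat F_n$ by (4). Each copy of $X$ is the indicator that $z_*$ has smaller rank than all of $n$ fresh points.
> 4. Return $(D,t_*,\psi_*)=(\Lambda_3\sqrt n\,\hat F_n,\ s/w(z_*),\ \psi(z_*))$.
>
> **Main procedure.** A *batch* consists of the outputs $(D_j,t_j,\psi_j)$ of $B$ independent calls to DRAW.
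> 1. Compute a function $\hat g(t)$ by (4) with $F=g$. Each copy of $X$ is $X(t)=B^{-1}\sum_jD_j1\{t_j\le t\}$ for a fresh batch. Use the same batches and the same $\kappa$ for all $t$.
> 2. Draw one more batch and **return** $T=B^{-1}\sum_jD_j\psi_j\,\hat g(t_j)$.

The function $\hat g$ is needed only at the $B$ final points, and only these points require score evaluations. The number of samples is independent of their values.

### 4.2 Theoretical Guarantees

**Theorem 3.** *Let $\Lambda(\tau)<\infty$. For every $f$ with $q[e^f]<\infty$ and every $|\psi|\le1$, Algorithm 1 satisfies*

$$\mathbb ET=q[v_f\psi],\qquad \mathbb EN\le C\Lambda(\tau)^2,\qquad \mathbb ET^2\le C.$$

*If instead $\psi\in L^b(q)$, where $b\ge2$ and $\int_{\{\tau>0\}}\tau^{1/2-2/b}<\infty$, then $T$ remains unbiased and $\mathbb ET^2\le C_{\tau,b}\|\psi\|_b^2$. The constant $C_{\tau,b}$ does not depend on $f$.*

Other budgets are obtained by averaging independent runs, or by running the algorithm with some probability and rescaling. For $|\psi|\le1$, any expected budget $\bar N\ge2$ then gives variance at most $C\Lambda(\tau)^2/\bar N$. For $\tau_{K,p}$, the condition on unbounded scores is $b>4p/(p-2)$.

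### 4.3 Using Thermodynamic Integration

The value of the bound can also be estimated. Suppose $f\in L^b(q)$ with $b$ as in Theorem 3. Since $L_\tau(0)=0$, Theorem 2(b) gives

$$L_\tau(f)=\int_0^1q[v_{\beta f}f]\,d\beta.$$

Running Algorithm 1 on the pair $(\beta f,f)$, with $\beta$ uniform on $[0,1]$, therefore estimates $L_\tau(f)$ without bias and with finite variance.

Theorem 7 of Shi and Cornish (2021) obtains finite variance for TVO from a negative moment of $w$ and a positive moment that depends on the temperature grid. For $L_{\tau_{K,p}}$ the negative moment suffices, since together with $Z<\infty$ it gives all moments of $f$.

## 5 LOWER BOUND

### 5.1 Slopes of an Objective

Suppose the log-weight is raised by $M$ on a set $A$. The *slopes* of $L$ measure how much of this increase it registers:

$$h_k=\lim_{M\to\infty}\frac{L(M1_A)}M,\qquad q(A)=2^{-k}. \tag{8}$$

The ELBO has $h_k=2^{-k}$, and the log-likelihood has $h_k=1$.

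**Proposition 4.** *Let $L$ be any objective, convex or not, with $\mathcal W(L)<\infty$. The limits (8) exist for all $k$ along some sequence $M\to\infty$. Along any such sequence,*

$$\sum_{k\ge0}2^{k/2}|h_k|\le C\sqrt{\mathcal W(L)}. \tag{9}$$

The proof starts from a classical idea (Halmos, 1946): an estimator that sees at most one sample from a rare set has a mean that is affine in the law on that set. Nonlinearity at scale $2^{-k}$ therefore forces it to wait for a second such sample. We then build a single model on which the costs of these waits add over all scales. The model is built adaptively, because the estimator may itself react to the scales it sees.

### 5.2 Optimality of Tail-Capped Bounds

**Theorem 5.** *(a) If an objective satisfies $L(f)\ge\ell_\tau(f)$ for all bounded $f$, then $\mathcal W(L)\ge c\Lambda(\tau)^2$. In particular, when $\Lambda(\tau)<\infty$,*

$$c\Lambda(\tau)^2\le\mathcal W(L_\tau)\le C\Lambda(\tau)^2.$$

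*(b) If $L$ is a convex bound with $\mathcal W(L)<\infty$, there is an envelope $\tau$ with $\Lambda(\tau)^2\le C\mathcal W(L)$ such that*

$$L(f)\le\ell_\tau(f)\le L_\tau(f)\quad\text{for all bounded }f.$$

Part (b) has no additive slack. At the price of a constant factor in work-variance, any convex bound can be replaced by one tail-capped bound that is at least as tight on all these models simultaneously.

For convex bounds, the lower bounds also apply to algorithms that choose where to evaluate $(f,\psi)$, provided their guarantees hold on finite latent spaces of every size (Appendix D.3). In this setting they cover annealing and coupled Markov chains.

### 5.3 The Price of Exactness

**Corollary 6.** *Let $K\ge2$ and $p\ge2$. Consider the convex bounds that equal $\ell(f)$ for every bounded $f$ with $D_p(\pi\|q)\le\log K$. If $p>2$, the infimum of their work-variances is, up to universal constants,*

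$$K\Big(\frac p{p-2}\Big)^2,$$

*and $L_{\tau_{K,p}}$ attains this order. If $p=2$, every such bound has $\mathcal W=\infty$.*

The $\epsilon$ in the $2+\epsilon$ moment condition is thus unavoidable for convex safeguards. None can be exact on a whole $\chi^2$-ball of this size and keep a finite work-variance over all models.

## 6 COMPARISON WITH IWAE AND TVO

Let $\pi_\beta\propto w^\beta q$. For a grid $0=\beta_0<\beta_1<\dots<1$, ending at 1 and with largest interior point $\beta_*>0$, the TVO is

$$\ell_{\rm TVO}=\sum_t(\beta_{t+1}-\beta_t)\,\pi_{\beta_t}[f].$$

Let $\ell^{(K)}_{\rm IWAE}=\mathbb E\log(K^{-1}\sum_{i\le K}w_i)$.

**Proposition 7.** *Let $p>2$, let $K\ge1$ be an integer, and let $\tau=\tau_{K,p}$.*

*(a) $\ell^{(K)}_{\rm IWAE}\le L_\tau$ on every model, and $cK\le\mathcal W(\ell^{(K)}_{\rm IWAE})\le K$.*

*(b) $\ell_{\rm TVO}\le L_\tau$ on every model with $D_p(\pi_{\beta_*}\|q)\le\log K$, and $\mathcal W(\ell_{\rm TVO})=\infty$.*

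By (a), truncated MLMC cannot improve the worst-case work-variance of the ordinary IWAE gradient by more than a constant factor. At that same order of work-variance, $L_{\tau_{K,3}}$ is at least as tight and is exact whenever $D_3(\pi\|q)\le\log K$.

The condition in (b) is a quantitative form of the positive moment condition in Theorem 7 of Shi and Cornish (2021), with $p=2+\epsilon$. Under it, $L_\tau$ is at least as tight as TVO for every grid with that last interior point.

## 7 CONCLUSION

We have characterized, up to constants, how tight a convex evidence lower bound can be when its gradient must have uniformly bounded work-variance. The answer is given by tail envelopes and the single quantity $\int\sqrt\tau$.

Our results concern the number of samples and the gradient in $\theta$. We have not optimized the constants or tested the estimator empirically. It remains open whether a nonconvex objective can be exact on a $\chi^2$-ball with finite work-variance.

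## APPENDIX

## A PROOF OF LEMMA 1

By scaling, assume $c_0=1$. Let $e_k=\mu_k-\mu$. If $|e_k|>y$, then at least five of the nine averages deviate from $\mu$ by more than $y$. Chebyshev's inequality gives

$$\mathbb P(|e_k|>y)\le\binom95(2^{-k}y^{-2})^5,$$

so $\|e_k\|_8\le C2^{-k/2}$.

Let $R_k=Y(\mu_k,\mu)-F(\mu)$, so that $|R_k|\le e_k^2/2$. Then

$$Y(\mu_0,\bar X_0)=F(\mu)+R_0+F'(\mu_0)(\bar X_0-\mu),$$

$$\Delta_k=R_{k+1}-R_k+\big(F'(\mu_{k+1})-F'(\mu_k)\big)(\bar X_k-\mu).$$

By independence, $\|Y(\mu_0,\bar X_0)\|_2\le C$, $\|\Delta_k\|_2\le C2^{-k}$ and $\mathbb E\Delta_k=\mathbb ER_{k+1}-\mathbb ER_k$. The means telescope to $F(\mu)$. The second moment is at most $C\sum_k4^{-k}3^k$, and the expected cost is at most $C\sum_k2^k3^{-k}$.

Now suppose $F=0$ on $[1,\infty)$. The case $\mu<2$ is already covered. For $\mu\ge2$, we have $F(\mu)=0$, and both $R_k$ and $F'(\mu_k)$ vanish unless $|e_k|\ge\mu/2$. Hence

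$$|R_k|\le2e_k^4/\mu^2,\qquad |F'(\mu_k)|\le4|e_k|^3/\mu^2.$$

Using the bound on $\|e_k\|_8$, both $L^2$ bounds above gain a factor $C\mu^{-2}$. ∎

## B PROOF OF THEOREM 2

The function $m$ is continuous and nondecreasing, with $\mathbb E\min(tw,2)\le m(t)\le tZ$. So for $y\in(0,1]$ there is a smallest $t_y>0$ with $m(t_y)=y$. The integrand $[\Gamma(t)-\Gamma(m(t))]/t$ is bounded and vanishes for $t\ge\max(1,t_1)$. Thus $L_\tau(f)$ is finite.

**A variational representation.** Put

$$\Phi(a,u)=\int_0^\infty\xi_s(u)(a-\log s)_+\,ds,\qquad \mathcal M(f)=\mathbb E\,\Phi(f,U_f).$$

The function $\Phi$ is convex in $a$, with $\partial_a\Phi=\mathrm{cap}(e^a,u)$ and $0\le\Phi\le e^a$. Since $\xi_s$ is nonincreasing, the Hardy–Littlewood rearrangement inequality, applied for each $s$, gives

$$\mathcal M(f)\ge\mathbb E\,\Phi(f,U')\quad\text{for every uniform variable }U'\text{ on the same space.} \tag{10}$$

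For $y\in(0,1)$, define the following variant of the optimized certainty equivalent (Ben-Tal and Teboulle, 2007):

$$L^y(f)=\min_{a\in\mathbb R}\{\mathcal M(f+a)/y-a\}+\log y-1.$$

We have $\mathcal M(f+a)=\int_0^{e^a}m(t)\,dt/t$, so the minimum is attained at $a_y=\log t_y$. Direct integration gives

$$L^y(f)=\int_0^\infty\big[(1-t/y)_+-(1-m(t)/y)_+\big]\frac{dt}t.$$

Let $\varrho(y)=-yg'(y)=12y^2(1-y)$, a probability density on $(0,1)$. Integration by parts gives $\Gamma(a)=\int_0^1(1-a/y)_+\varrho(y)\,dy$ for $a\ge0$. By Fubini's theorem,

$$L_\tau(f)=\int_0^1L^y(f)\,\varrho(y)\,dy. \tag{11}$$

**(a)** Since $\mathcal M(f+a)\le e^aZ$, choosing $e^a=y/Z$ gives $L^y(f)\le\log Z$.

For the other inequality, take $v\in\mathcal R_\tau$ with $\mathrm{ELBO}(v)>-\infty$, and let $U'$ be the rank defined by $v$. If $v(z)>s$, then $U'\le q(v>s)\le\tau(s)$, so $\xi_s(U')=1$. Therefore

$$\Phi(f+a,U')\ge\int_0^{yv}(f+a-\log s)\,ds=yv\,(f+a-\log(yv)+1).$$

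Taking expectations and using (10) gives $L^y(f)\ge\mathrm{ELBO}(v)$. Now apply (11).

**(b)** Let $v^y=\mathrm{cap}(t_yw,U_f)/y$, which has mean 1. Since $s/w<t_y$ exactly when $m(s/w)<y$,

$$\int_0^1v^y\varrho(y)\,dy=\int_0^\infty\xi_s(U_f)\int_0^1-g'(y)\,1\{m(s/w)<y\}\,dy\,ds=\int_0^\infty\xi_s(U_f)\,g(m(s/w))\,ds.$$

Averaging over $\eta$ gives (7), so $v_f$ is a probability density. It follows also that $\mathbb E[v^y|f'-f|]<\infty$ for almost every $y$.

For such $y$ and any $a$, inequality (10) and the convexity of $\Phi$ give

$$\mathcal M(f'+a)\ge\mathbb E\,\Phi(f'+a,U_f)\ge\mathcal M(f+a_y)+y\,\mathbb E[v^y(f'-f+a-a_y)].$$

Hence $L^y(f')\ge L^y(f)+\mathbb E[v^y(f'-f)]$. Integrating against $\varrho$ proves the claim.

**(c)** Here $\ell_\tau(f)\ge\mathrm{ELBO}(w/Z)=\ell(f)$, so $L_\tau(f)=\ell(f)$. As in (a), $\xi_s(U_f)=1$ for $s<w/Z$. Thus $\mathrm{cap}(tw,U_f)=tw$ for $t\le1/Z$. This gives $t_y=y/Z$ and $v^y=w/Z$ for every $y$. ∎

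## C PROOF OF THEOREM 3

**One call to DRAW.** Given $n$, the rank $U_*$ of $z_*$ has density $n(1-u)^{n-1}$. Given $U_*=u$, the pair $(w(z_*),\psi_*)$ has the law of $(w,\psi)$ given $U=u$. Conditionally on the selected point and its rank, the indicators in step 3 are i.i.d. with mean $(1-u)^n$. By Lemma 1, $\hat F_n$ has conditional mean

$$F_n((1-u)^n)=\xi_s(u)(1-u)^{1-n}.$$

The sampling densities cancel. For any $H$ with $\mathbb E|DH(t_*,\psi_*)|<\infty$, we obtain

$$\mathbb E[D\,H(t_*,\psi_*)]=\mathbb E\int_0^\infty\xi_s(U)\,H(s/w,\psi)\,ds. \tag{12}$$

Moreover, $\mathbb ED^2\le C_1\Lambda_1\Lambda_3\le B$, and one call uses at most $C\Lambda_1/\Lambda_3$ samples in expectation.

**Cost.** A batch has expected cost at most $CB\Lambda_1/\Lambda_3\le C\Lambda(\tau)^2$. The number of batches has bounded mean and is independent of their contents. Hence $\mathbb EN\le C\Lambda(\tau)^2$.

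**Mean.** By (12), $\mathbb EX(t)=m(t)$, and $\operatorname{Var}X(t)\le\mathbb ED^2/B\le1$. Lemma 1 gives, for every $t$,

$$\mathbb E\hat g(t)=g(m(t)),\qquad \|\hat g(t)\|_2\le C(1+m(t))^{-2}. \tag{13}$$

The final batch is independent of $\hat g$, so its summands are square integrable. Equations (12) and (7) give $\mathbb ET=q[v_f\psi]$.

**Second moment.** Conditionally on $\hat g$, the summands of $T$ are i.i.d. The measure that assigns to a set $I$ the mass $\mathbb E\int\xi_s(U)1\{s/w\in I\}\,ds$ has distribution function $m$. So for $|\psi|\le1$, equation (12) gives

$$\mathbb ET^2\le\mathbb E\Big(\int|\hat g(t)|\,dm(t)\Big)^2+\frac1B\,\mathbb E[D^2\hat g(t_*)^2].$$

The second term is at most $C$ by (13). By Minkowski's inequality and the continuity of $m$, the first is at most

$$\Big(\int\|\hat g(t)\|_2\,dm(t)\Big)^2\le C\Big(\int_0^\infty\frac{dy}{(1+y)^2}\Big)^2\le C.$$

**Unbounded scores.** Given $n$, we have

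$$\mathbb E\psi_*^2\le\Big(\mathbb E\max_{i\le n}|\psi(z_i)|^b\Big)^{2/b}\le n^{2/b}\|\psi\|_b^2.$$

By Jensen's inequality and (13),

$$\mathbb ET^2\le C\,\mathbb E[D^2\psi_*^2]\le C\Lambda_3\|\psi\|_b^2\int_{\{n<\infty\}}n(s)^{2/b-1/2}\,ds.$$

The integral is finite because $1/(2\tau)\le n\le1/\tau$ for $s>2$. The proof of unbiasedness is unchanged. ∎

## D PROOFS OF THE LOWER BOUNDS

### D.1 Proof of Proposition 4

Fix an estimator with $\mathbb EN\le\bar N$ and $\mathbb ET^2\le V$ on all inputs. Then $|q[v_f\psi]|\le\sqrt V\|\psi\|_\infty$. By (1), $L$ is $\sqrt V$-Lipschitz in the supremum norm. A diagonal argument gives a sequence along which all the limits (8) exist, and $|h_0|\le\sqrt V$. Fix any such sequence and set

$$d_k=2h_{k+1}-h_k,\qquad b_k=2^{k/2}|d_k|.$$

Identify the latent space with $(0,1)$ and $q$ with Lebesgue measure. Our inputs are step functions $\omega=(f,\psi)$ with $|\psi|\le1$. We run the estimator on all inputs with the same draws $z_i$ and the same private randomness.

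**Step 1: two rare samples are needed.** Take any input $\omega=(f,\psi)$ and any $k$ with $d_k\ne0$, and put $u=2^{-k}$. For $\beta\ge0$, $\varsigma\in\{-1,1\}$ and $t\in\{0,\frac12,1\}$, define

$$\omega^t=(f^t,\psi^t)=\begin{cases}(\beta,\varsigma)&\text{on }(0,tu),\\(0,0)&\text{on }[tu,u),\\ \omega&\text{on }[u,1).\end{cases}$$

Let $a_t(\beta)=q[v_{f^t}1_{(0,tu)}]$. By (1) and the Lipschitz property,

$$\frac1M\int_0^Ma_t(\beta)\,d\beta=\frac{L(f^0+M1_{(0,tu)})-L(f^0)}M=\frac{L(M1_{(0,tu)})}M+O(1/M).$$

So the average of $2a_{1/2}-a_1$ over $[0,M]$ tends to $d_k$ along our sequence. Choose $\beta$ with $|2a_{1/2}-a_1|\ge|d_k|/2$.

Write $\mathbb E^t$ for expectation on input $\omega^t$. Unbiasedness gives $\mathbb E^tT=q[v_{f^t}\psi1_{[u,1)}]+\varsigma a_t$, and the first term does not depend on $\varsigma$. For one of the two signs, therefore,

$$|2\mathbb E^{1/2}T-\mathbb E^0T-\mathbb E^1T|\ge|d_k|/2. \tag{14}$$

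Call a draw in $(0,u)$ a *hit*. Let $i_1<i_2$ be the indices of the first two hits, and let $E=\{N\ge i_2\}$. Condition on the private randomness, on $i_1$ and $i_2$, and on all draws that are not hits. Then $T1_{E^c}$ depends only on the observation $\omega^t(z_{i_1})$. This observation equals $(\beta,\varsigma)$ with probability $t$ and $(0,0)$ otherwise. Hence $\mathbb E^t[T;E^c]$ is affine in $t$ and cancels in (14). For some $t$,

$$\mathbb E^t[|T|;E]\ge|d_k|/8.$$

Fix this $t$ and drop the superscript.

For $l\ge1$, let $I_l=[2^{-l}u,2^{1-l}u)$. Since $\sum_{l\ge1}2^{-l/4}<6$, there is an $l$ for which the event $G=E\cap\{\min_{i\le N}z_i\in I_l\}$ satisfies

$$\mathbb E[|T|;G]\ge2^{-l/4}|d_k|/48. \tag{15}$$

**Step 2: the cost of waiting.** Put

$$J=[2^{-l}u,u),\qquad N_J=\#\{1\le i<N:\min(z_1,\dots,z_i)\in J\}.$$

We claim that

$$\mathbb P(G)\le5\cdot2^{-l}u\ \mathbb EN_J. \tag{16}$$

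On $G$, there are at least two hits up to time $N$, all of them lie in $J$, and one lies in $I_l$. There are two cases.

Suppose a hit other than the first lies in $I_l$. Then for some $i<N$, the running minimum at time $i$ lies in $J$ and $z_{i+1}\in I_l$. The event $\{i<N\}$ is determined before $z_{i+1}$ is drawn. So this case has probability at most $|I_l|\,\mathbb EN_J=2^{-l}u\,\mathbb EN_J$.

Otherwise, $z_{i_1}\in I_l$ and $i_2\le N$. This has probability at most

$$u\sum_i\mathbb P(i<N,\ i_1\le i<i_2,\ z_{i_1}\in I_l).$$

Let $J'=I_1$ if $l=1$, and $J'=[2^{-l}u,u/2)$ if $l\ge2$. Then $I_l\subset J'\subset J$ and $|J'|\ge u/4$. The input is constant on $J'$, so the estimator's behavior does not depend on where in $J'$ the first hit falls. Each summand therefore equals

$$\frac{|I_l|}{|J'|}\,\mathbb P(i<N,\ i_1\le i<i_2,\ z_{i_1}\in J')\le2^{2-l}\,\mathbb P(i<N,\ \min(z_1,\dots,z_i)\in J).$$

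Adding the two cases proves (16).

Combining (15), (16) and the Cauchy–Schwarz inequality gives

$$2^{l/4}b_k\le C\sqrt{\mathbb E[T^2;G]\ \mathbb EN_J}. \tag{17}$$

Both $T^21_G$ and $N_J$ are unchanged if the input is modified on $(0,2^{-k-l})$. Indeed, the two runs agree until a draw falls in that interval. If this happens by time $N$, then $G$ fails and $N_J$ stops increasing in both runs.

**Step 3: combining the scales.** Fix $k_{\max}$. Start with the zero input and $r_1=0$.

At stage $j$, choose $k_j\in[r_j,k_{\max}]$ to maximize $2^{-k/4}b_k$. Stop if this range is empty or the maximum is zero. Otherwise, apply Steps 1 and 2 to the current input at scale $k_j$. This produces a new input, an integer $l_j\ge1$, an event $G_j$ and an interval $J_j$. Set $r_{j+1}=k_j+l_j$.

Later stages modify the input only on $(0,2^{-r_{j+1}})$. Thus (17) holds for every stage on the *same* final input. The intervals $J_j$ are disjoint, and so are the events $G_j$. Consequently,

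$$\sum_j\mathbb EN_{J_j}\le\bar N,\qquad \sum_j\mathbb E[T^2;G_j]\le V.$$

By the choice of $k_j$, we have $b_k\le2^{(k-k_j)/4}b_{k_j}$ for $r_j\le k\le k_{\max}$. Summing over $r_j\le k<r_{j+1}$ and then over $j$, and applying Cauchy–Schwarz to (17), gives

$$\sum_{k\le k_{\max}}b_k\le6\sum_j2^{l_j/4}b_{k_j}\le C\sqrt{\bar NV}.$$

Let $k_{\max}\to\infty$. Finally, $2^kh_k=h_0+\sum_{i<k}2^id_i$, so

$$\sum_k2^{k/2}|h_k|\le C\Big(|h_0|+\sum_ib_i\Big)\le C\sqrt{\bar NV},$$

where we used $\bar N\ge1$. Taking the infimum over estimators proves (9). ∎

### D.2 Proof of Theorem 5

For an envelope $\tau$ and $k\ge1$, let $s_k=\sup\{s:\tau(s)>2^{-k}\}\ge1$. Since $\sqrt\tau\le\sum_{k\ge1}2^{-(k-1)/2}1\{\tau>2^{-k}\}$,

$$\Lambda(\tau)\le\sqrt2\sum_{k\ge1}2^{-k/2}s_k.$$

By Proposition 4, it suffices in each part to show that $s_k\le2^kh_k$.

**(a)** We may assume $\mathcal W(L)<\infty$. Take $s=1$, or any $s>1$ with $\tau(s)>2^{-k}$. In both cases $s2^{-k}<1$. Let $v$ be the density that equals $s$ on a set $A$ of mass $2^{-k}$ and is constant elsewhere. The constant is at most 1, so $v\in\mathcal R_\tau$. Thus

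$$L(M1_A)\ge Ms2^{-k}-q[v\log v],$$

which gives $h_k\ge s2^{-k}$. The statement about $L_\tau$ follows from Theorems 2 and 3.

**(b)** Fix a bounded $f$. By (2), every bounded $\varphi$ satisfies

$$q[v_f\varphi]-\log q[e^\varphi]\le q[v_ff]-L(f).$$

Constant functions $\varphi$ show that $q[v_f]=1$. Taking $\varphi=-M1\{v_f<0\}$ and letting $M\to\infty$ shows that $v_f\ge0$. By the Donsker–Varadhan formula, the supremum of the left side is $q[v_f\log v_f]$. Hence

$$L(f)\le\mathrm{ELBO}(v_f). \tag{18}$$

Define $\tau(s)=1$ for $s<1$. For $s\ge1$, let $\tau(s)=\sup_fq(v_f>s)$, where the supremum is over bounded $f$. This is an envelope by Markov's inequality. Every $v_f$ belongs to $\mathcal R_\tau$, so (18) gives $L\le\ell_\tau$.

By (2), $L(M1_A)\ge L(f)+Mq[v_f1_A]-q[v_ff]$. Therefore $h_k\ge q[v_f1_A]$ whenever $q(A)=2^{-k}$. Choosing $A$ where $v_f$ is largest gives $2^kh_k\ge1$. If $s\ge1$ and $\tau(s)>2^{-k}$, then some $v_f$ exceeds $s$ on a set of mass $2^{-k}$, so $2^kh_k\ge s$. Thus $s_k\le2^kh_k$. ∎

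### D.3 Adaptive Evaluations

Let $L$ be a convex bound, and identify a latent space of $S$ equally likely points with $S$ equal cells of $(0,1)$. Suppose that for every $S$ there is an unbiased algorithm that evaluates $(f,\psi)$ on cells of its choice. Suppose it makes at most $\bar N$ evaluations in expectation, with $\bar N\ge1$, and has second moment at most $V$. We show that (9) holds with $\bar NV$ in place of $\mathcal W(L)$.

Given an arbitrary input $(f,\psi)$, fill the cells with i.i.d. copies of $(f(z),\psi(z))$, drawing each copy when its cell is first evaluated. Write $\hat f$ for the resulting step function. The algorithm is then an estimator in the sense of Section 2.1, with at most one additional draw, for the objective $L^S(f)=\mathbb EL(\hat f)$.

Let $h(u)=\lim_ML(M1_A)/M$ for $q(A)=u$. The limit exists by convexity. It is nonnegative and nondecreasing in $u$, because each $v_f$ is a probability density. The slopes of $L^S$ are

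$$\mathbb E\,h\big(\mathrm{Bin}(S,2^{-k})/S\big),$$

whose lower limit as $S\to\infty$ is at least $h_{k+1}$. Proposition 4, Fatou's lemma and $h_0\le\sqrt V$ give the claim. ∎

## E PROOFS OF COROLLARY 6 AND PROPOSITION 7

**Corollary 6.** The upper bound follows from (5) and Theorems 2 and 3.

For the lower bound, suppose $\mathcal W(L)<\infty$. Take $u=2^{-k}<1/K$, a set $A$ with $q(A)=u$, and $f=\beta1_A$. Let $\beta_0>0$ be the value at which $\pi(A)=\frac12(Ku)^{1-1/p}$. For $0\le\beta\le\beta_0$,

$$q[(w/Z)^p]\le1+u\,(\pi(A)/u)^p\le1+2^{-p}K^{p-1}\le K^{p-1}.$$

So $L(\beta1_A)=\log(1-u+ue^\beta)$ on this interval. The derivative of this function is $\pi(A)$. By convexity, $h_k$ is at least its value at $\beta_0$. With $\gamma=\frac12-\frac1p$,

$$\sum_k2^{k/2}h_k\ge\frac{\sqrt K}2\sum_{k:\,2^k>K}(K2^{-k})^\gamma.$$

The right side is at least $c\sqrt K/\gamma$ for $p>2$, and is infinite for $p=2$. Apply Proposition 4. ∎

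**Proposition 7(a).** We use the resampling interpretation of IWAE (Cremer et al., 2017). Let $\hat Z=K^{-1}\sum_iw_i$ and $v(z)=\mathbb E[w_1/\hat Z\mid z_1=z]$. This is a probability density bounded by $K$, so $v\in\mathcal R_\tau$. By symmetry and Jensen's inequality,

$$\ell^{(K)}_{\rm IWAE}=\mathbb E\Big[\frac{w_1}{\hat Z}\log\hat Z\Big]=q[vf]-\mathbb E\Big[\frac{w_1}{\hat Z}\log\frac{w_1}{\hat Z}\Big]\le\mathrm{ELBO}(v)\le L_\tau(f).$$

The ordinary IWAE gradient uses $K$ samples and is bounded by 1, so $\mathcal W\le K$. The slopes are $h_k=1-(1-2^{-k})^K$. The term with $K\le2^k<2K$ in (9) gives $\mathcal W\ge cK$.

**Proposition 7(b).** The map $\beta\mapsto\pi_\beta[f]$ is nondecreasing and is the derivative of $\log q[w^\beta]$ (see Brekelmans et al., 2020). Hence

$$\ell_{\rm TVO}\le\log q[w^{\beta_*}]+(1-\beta_*)\,\pi_{\beta_*}[f]=\mathrm{ELBO}(d\pi_{\beta_*}/dq).$$

Under the stated condition, this density belongs to $\mathcal R_\tau$, so Theorem 2(a) applies.

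Finally, TVO has slopes $h_k=\beta_12^{-k}+1-\beta_1$ with $\beta_1<1$. The series in (9) diverges, so $\mathcal W(\ell_{\rm TVO})=\infty$. ∎
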